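\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\sS}{\mathsf S}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Asymptotic expansion with uniform relative error\\
for an estimator of the Hurst coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\quad
We approximate the whole law of the quadratic variation estimator of the Hurst
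coefficient $H$, including its far tails and its two atoms, with relative error at most
$Cn^{4H-6}$. The constant depends neither on $H\in(0,1)$ nor on the event. The leading
term of the error is computed. In the central zone, the known Edgeworth expansion with error
$o(n^{-1/2})$ is extended to one with error $o(n^{4H-7})$. Its term of order $n^{4H-7}$
vanishes only for Brownian motion.

\medskip\noindent{\it Keywords and phrases}\quad
Hurst coefficient, fractional Brownian motion, Edgeworth expansion, saddlepoint expansion,
sharp large deviations, Toeplitz matrix.

\section{Introduction}
Suppose that a fractional Brownian motion $B$ with unknown Hurst coefficient $H\in(0,1)$ is
observed on a regular grid of $[0,T]$. Write
\[
d_{n,j}=B_{(j+1)T/n}-2B_{jT/n}+B_{(j-1)T/n},\qquad V_n=\sum_{j=1}^{n-1}d_{n,j}^2 .
\]
The estimator of Istas and Lang \cite{IL} and Benassi et al.\ \cite{BCIJ} compares two
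scales:
\[
\wh H_n=0\vee\wt H_n\wedge1,\qquad
\wt H_n=\frac12+\frac1{c_0}\log\frac{V_n}{V_{2n}},\qquad c_0=2\log2 .
\]
Mishura, Yamagishi and Yoshida \cite[Theorem 2.2]{MYY} found $v_H>0$ and an odd cubic
polynomial $q$ such that, for each fixed $H$ and all $M,\gamma>0$,
\begin{equation}\label{old}
\sup_{F\in\mathcal E(M,\gamma)}\Big|E\big[F(\sqrt n(\wh H_n-H))\big]
-\int_\bbR F(z)\big(1+n^{-1/2}q(z)\big)\phi(z;0,v_H)\,dz\Big|=o(n^{-1/2}).
\end{equation}
Here $\phi(\cdot\,;0,v)$ is the $N(0,v)$ density, and $\mathcal E(M,\gamma)$ consists of the
measurable $F$ with $|F(z)|\le M(1+|z|^\gamma)$.

An estimate of this kind, of whatever order, does not give the size of exponentially small
probabilities. Nor can it be uniform in $H$, because of the truncation at $0$ and $1$. We
remove both restrictions. Theorem \ref{main} gives $E[F(\wh H_n)]$ up to a factor
$1+O(n^{4H-6})$, simultaneously for all $H\in(0,1)$ and all measurable $F\ge0$. Theorem
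\ref{edge} continues \eqref{old} up to an error $o(n^{4H-7})$, and shows that integer
powers of $n^{-1/2}$ are in general insufficient at that order.

Yamagishi \cite{Y} extended \eqref{old}, with the same error, to stochastic differential
equations driven by $B$ with $H>1/2$. General expansions of arbitrary order are due to Tudor
and Yoshida \cite{TY} for Wiener functionals, to Mansanarez, Poly and Swan \cite{MPS} for a
Wiener chaos, and to Mansanarez \cite{Ma} for finite sums of chaoses. All of these control
absolute errors. Breton, Nourdin and Peccati \cite{BNP} used concentration inequalities for
inference on $H$; these bound the tails from above.

Relative errors belong to the saddlepoint method of Daniels \cite{D} and Bahadur and Ranga
Rao \cite{BR}. For ratios of Gaussian quadratic forms see Lieberman \cite{L}, and Butler and
Paolella \cite{BP}, who study the edges of the support at a fixed sample size. The work
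closest to ours in method is that of Bercu, Gamboa and Lavielle \cite{BGL} on sharp large
deviations for quadratic forms of stationary sequences. There is a known obstacle to this
approach. A product of Toeplitz matrices may have eigenvalues outside the range of its
symbol, and these can change even the exponential rate; see Bercu, Bony and Bruneau
\cite{BBB}. Our key step, Proposition \ref{spec}, shows that for every $H$ there are no such
eigenvalues throughout the range of $\wh H_n$. We then need a determinant expansion of
Szeg\H o--Widom type. For a single block Toeplitz matrix see Widom \cite{W}, and Karlovich
\cite{K} for remainder bounds following B\"ottcher and Silbermann. We prove directly the
version needed here, which is uniform in $H$ and identifies the remainder.

The results are stated in Section \ref{res} and proved in Section \ref{pf}. Section
\ref{bm} writes out the formulas for Brownian motion.

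\section{Asymptotic expansion for $\wh H_n$}\label{res}
The variables $X_k=d_{2n,k}/E[d_{2n,k}^2]^{1/2}$, $1\le k\le 2n-1$, are a segment of a
stationary Gaussian sequence with covariance and spectral density
\[
\rho(m)=\frac{-|m-2|^{2H}+4|m-1|^{2H}-6|m|^{2H}+4|m+1|^{2H}-|m+2|^{2H}}{2(4-2^{2H})},
\quad f(\lambda)=\sum_{m\in\bbZ}\rho(m)e^{im\lambda}.
\]
For $k\in\bbZ$ and a parameter $r$, let $Q^{(k)}$ be the symmetric matrix of the quadratic
form
\[
1_{\{k\text{ even}\}}(x_{k-1}+2x_k+x_{k+1})^2-rx_k^2,
\]
and put $Q_n=\sum_{k=1}^{2n-1}Q^{(k)}$. Since
$d_{n,j}=d_{2n,2j-1}+2d_{2n,2j}+d_{2n,2j+1}$, the variable $X^\top Q_nX$ is a positive
multiple of $V_n-rV_{2n}$. For $r=r_h:=2^{2h-1}$ it therefore has the sign of $\wt H_n-h$.
Let
\[
L_n(u,r)=\log E\big[\exp(uX^\top Q_nX/2)\big].
\]

We describe the two leading terms of $L_n$. For $0<r<8$, $0\le\lambda\le\pi/2$ and
$z=\cos\lambda$, set
\[
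\sS(\lambda)=\frac{f(\lambda)}2\begin{pmatrix}1&1\\1&1\end{pmatrix}
+\frac{f(\pi-\lambda)}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\sQ(\lambda)=\begin{pmatrix}4-r&4z\\4z&4z^2-r\end{pmatrix}.
\]
As $\sS\ge0$, the eigenvalues $\mu_-(\lambda)\le\mu_+(\lambda)$ of $\sS\sQ$ are real. Put
$m_-=\min_\lambda\mu_-$, $m_+=\max_\lambda\mu_+$ and
\[
\Lambda(u,r)=-\frac1\pi\int_0^{\pi/2}\log\det\big(I-u\sS(\lambda)\sQ(\lambda)\big)d\lambda
\qquad(1/m_-<u<1/m_+).
\]
By Lemma \ref{saddle}, $m_-<0<m_+$, and $\Lambda(\cdot,r_h)$ has a unique minimizer $u_h$
for each $h<2$. Define
\[
\cI(h)=-\Lambda(u_h,r_h),\qquad \sigma_h^2=\partial_u^2\Lambda(u_h,r_h).
\]
The dependence on $H$ is suppressed. On $\ell^2(\bbN)$, $\bbN=\{1,2,\dots\}$, consider
\[
K=\big(\rho(j+k)\big)_{j,k},\qquad \Sigma^\circ=\big(\rho(j-k)-\rho(j+k)\big)_{j,k},\qquad
Q_\infty=\sum_{k\ge1}Q^{(k)},
\]
and $G=uQ_\infty(I-u\Sigma^\circ Q_\infty)^{-1}$. With a Fredholm determinant, let
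\begin{equation}\label{Psi}
\Psi(u,r)=\bigg(\frac{(1+urf(\pi))\,(1-u(4-r)f(\pi/2))}{1+urf(\pi/2)}\bigg)^{1/4}
\frac1{|\det(I-KG)|}.
\end{equation}
The size of the remainder is expressed by
\[
\kappa_H=\frac{H(1-2H)(2-2H)(3-2H)}{4-2^{2H}},\qquad
\beta_H=\frac{2^{4H-7}\kappa_H^2}{(7-4H)(6-4H)} .
\]

Let $h_*=\log_23-\frac12$, so that $h_*>1$ and $r_{h_*}=9/4$. Fix a compact subset $\cK$ of
\[
\mathcal A=\big([0,1]\times(-\infty,h_*]\big)\cup\big([\tfrac12,1]\times(-\infty,2)\big).
\]
Unless $H$ is said to be fixed, all constants and all $O$-terms are uniform over
$(H,h)\in\cK$ with $0<H<1$, and $n\ge n_0(\cK)$. Limits and $o$-terms refer to a fixed $H$.
The segment between $0$ and $u_h$ is written $[0,u_h]$, whatever the sign of $u_h$.

\begin{proposition}\label{cgf}
There is $\eta>0$ such that, for $(H,h)\in\cK$ with $0<H<1$, the functions $L_n$, $\Lambda$
and $\log\Psi$ are well defined at the real points of
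\[
\Omega_h=\{(u,r)\in\mathbb C^2:\ \operatorname{dist}(u,[0,u_h])<\eta,\ |r-r_h|<\eta\}
\]
and extend holomorphically to $\Omega_h$. On this set,
\begin{equation}\label{Ln}
L_n=n\Lambda+\log\Psi+n^{4H-6}u^2\zeta_n,\qquad|\Lambda|+|\log\Psi|+|\zeta_n|\le C,
\end{equation}
where $\zeta_n$ is holomorphic and $\zeta_n(u,r)\to\beta_H(8-r)^2$ locally uniformly.
\end{proposition}

Put $\Theta(u)=\Lambda(u,r_h)+\cI(h)-\frac12\sigma_h^2(u-u_h)^2$. For $g$ holomorphic near
$u_h$, the usual coefficients of Laplace's method (cf.\ \cite[Theorem 7.7.5]{Ho}) are
\[
\cL_jg=\frac{c_0r_h}{\sqrt{2\pi}\,\sigma_h}\sum_{l=0}^{2j}\frac1{l!\,(j+l)!}
\Big(\frac{-\partial_u^2}{2\sigma_h^2}\Big)^{j+l}(\Theta^lg)(u_h),\qquad \cL_{-1}=0 .
\]
We apply them to the following functions of $u$, taken at $r=r_h$:
\[
g_n=-\frac{\partial_rL_n}{nu}\,e^{L_n-n\Lambda},\qquad
g^{(0)}=-\frac{\Psi\,\partial_r\Lambda}u,\qquad g^{(1)}=-\frac{\partial_r\Psi}u .
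\]
The singularities at $u=0$ are removable. Let $a_j(h)=\cL_jg^{(0)}+\cL_{j-1}g^{(1)}$. These
coefficients do not depend on $n$, and our approximate density is
\[
\bar p_n(h)=\sqrt n\,e^{-n\cI(h)}\sum_{j=0}^6a_j(h)n^{-j}.
\]

\begin{theorem}\label{local}
The coefficient $a_0$ is bounded below by a positive constant, and $\wt H_n$ has a continuous
density $p_n$ near $h$ with the following properties.
\begin{description}
\item[(i)] For every $k\in\bbN$, the numbers $\cL_jg_n$ $(j<k)$ are bounded and
\begin{equation}\label{allk}
p_n(h)=\sqrt n\,e^{-n\cI(h)}\Big\{\sum_{j<k}n^{-j}\cL_jg_n+O(n^{-k})\Big\}.
\end{equation}
\item[(ii)] $p_n(h)=\bar p_n(h)+\sqrt n\,e^{-n\cI(h)}n^{4H-6}\mathcal R_n(h)$, where
$\mathcal R_n(h)=O(u_h^2+n^{-1})$. For fixed $H$, uniformly in $h$ with $(H,h)\in\cK$,
\[
\mathcal R_n(h)=\beta_H(8-r_h)^2a_0(h)\Big(u_h^2-\frac1{n\sigma_h^2}\Big)+o(u_h^2+n^{-1}).
\]
\end{description}
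\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{main}
There are absolute constants $C$ and $n_0$ such that, for all $H\in(0,1)$, all $n\ge n_0$
and all measurable $F:[0,1]\to[0,\infty)$,
\[
E\big[F(\wh H_n)\big]=(1+\vartheta)\int_{-1}^{h_*}F(0\vee h\wedge1)\,\bar p_n(h)\,dh
\qquad\text{with}\quad|\vartheta|\le Cn^{4H-6}.
\]
For any $k\in\bbN$, if $\bar p_n$ is replaced by the main part of \eqref{allk}, the same
holds with $|\vartheta|\le C_kn^{-k}$ for $n\ge n_0(k)$.
\end{theorem}

Since $F$ may depend on $n$, the theorem also covers the modified estimators
$0\vee\{\wh H_n-b(\wh H_n)/n\}\wedge1$ of \cite[Theorem 2.3]{MYY}, for any measurable $b$.
Indicator functions give the tails and, for $h=0,1$, the atoms.

\begin{corollary}\label{tail}
For fixed $H\in(0,1)$ and $h\in(H,1]$,
\[
P[\wh H_n\ge h]=\frac{\Psi(u_h,r_h)}{|u_h|\sigma_h\sqrt{2\pi n}}\,e^{-n\cI(h)}
\big(1+O(n^{-1})\big).
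\]
For $h\in[0,H)$, the same formula gives $P[\wh H_n\le h]$.
\end{corollary}

Finally we return to the setting of \eqref{old}. Here $r_H$ and $\sigma_H$ are the values of
$r_h$ and $\sigma_h$ at $h=H$.

\begin{theorem}\label{edge}
Fix $H\in(0,1)$ and let $v_H=\sigma_H^2/(c_0r_H)^2$. There are polynomials $q_j$, given by
\eqref{qj} and independent of $n$, of degree at most $3j$ and with the parity of $j$, such
that
\[
p_n^E(z)=\bigg\{1+\sum_{j=1}^{13}n^{-j/2}q_j(z)
+n^{4H-7}\,\frac{\beta_H(8-r_H)^2}{\sigma_H^2}\Big(\frac{z^2}{v_H}-1\Big)\bigg\}
\phi(z;0,v_H)
\]
satisfies, for all $M,\gamma>0$,
\[
\sup_{F\in\mathcal E(M,\gamma)}\Big|E\big[F(\sqrt n(\wh H_n-H))\big]
-\int_\bbR F(z)p_n^E(z)\,dz\Big|=o(n^{4H-7}).
\]
\end{theorem}

\begin{remark}\rm
(i) By uniqueness of asymptotic expansions, $q_1=q$, and the error in \eqref{old} is
$O(n^{-1})$.

(ii) Let $H\ne1/2$, so that $\beta_H>0$. By Theorem \ref{local} (ii), the order $n^{4H-6}$
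in Theorem \ref{main} is attained when $F$ is the indicator of a nondegenerate closed interval
in $(0,1)\setminus\{H\}$. If $8H\notin\bbZ$, then $n^{4H-7}$ is not an integer power of
$n^{-1/2}$. In that case no expansion in such powers with coefficients independent of $n$ has
error $o(n^{4H-7})$.

(iii) We make no claim about the density of the untruncated statistic $\wt H_n$ when
$H<1/2$ and $h>h_*$. The law of $\wh H_n$ does not require it.
\end{remark}

\section{Proof}\label{pf}
\subsection{Preliminary lemmas}
Write $s=4-2H$ and $\langle m\rangle=1+|m|$.

\begin{lemma}\label{cov}
\begin{description}
\item[(a)] $|\rho(m)|\le C\langle m\rangle^{-s}$ with an absolute constant $C$, and
$m^s\rho(m)\to\kappa_H$ as $m\to\infty$.
\item[(b)] $\rho(m)=\int_{(0,1)}\xi^{m-2}\nu(d\xi)$ for $m\ge2$, where $\nu$ is $\kappa_H$
times a finite positive measure.
\item[(c)] $f$ extends to a continuous function of $(H,\lambda)\in[0,1]\times\bbR$. For each
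$H\in[0,1]$ it is Lipschitz in $\lambda$, zero at $0$ and positive on $(0,\pi]$.
\item[(d)] If $0<H<1/2$, then $f\le f(\pi)$, and there is $\theta\in[0,1]$ such that
\[
f(\lambda)\le f(\pi/2)(1-\cos\lambda)(1-\theta\cos\lambda)\qquad(\lambda\in\bbR).
\]
\end{description}
\end{lemma}
\begin{proof}
Writing the fourth difference as an integral of the fourth derivative, we get
\[
\rho(m)=\kappa_H\int_{[0,1]^4}(m-2+t_1+\dots+t_4)^{-s}dt
=\frac{\kappa_H}{\Gamma(s)}\int_0^\infty e^{-t(m-2)}(1-e^{-t})^4t^{-1-2H}dt
\]
for real $m>2$, and for $m=2$ by monotone convergence. As $\kappa_H$ is bounded on $(0,1)$
and $|\rho|\le1$, (a) and (b) follow.

The classical formula for the spectral density of fractional Gaussian noise gives
\[
f(\lambda)=c_H\sin^4(\lambda/2)\sum_{l\in\bbZ}|\lambda+2\pi l|^{-1-2H},
\]
where $c_H$ is determined by $\int_0^\pi f=\pi$. This proves (c) on $0<H\le1$. As
$H\downarrow0$, (a) shows that $f\to\frac83\sin^4(\lambda/2)$ uniformly, which completes (c).

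For $H<1/2$ we have $|m|^{2H}=c\int_0^\infty(1-e^{-t|m|})t^{-1-2H}dt$ with $c>0$. Let
$x=\sin^2(\lambda/2)$. The fourth difference has Fourier multiplier $16x^2$, and the numbers
$e^{-t|m|}$ are the Fourier coefficients of a Poisson kernel. Hence $f(\lambda)=xg(x)$, where
\[
g(x)=c'\int_0^\infty\frac{(1-e^{-2t})\,x}{(1-e^{-t})^2+4e^{-t}x}\,t^{-1-2H}dt,\qquad c'>0 .
\]
The function $g$ is nonnegative, increasing and concave on $[0,1]$. So $f\le f(\pi)$, and $g$
lies below its tangent at $x=1/2$. This tangent equals $g(1/2)(1-\theta\cos\lambda)$ with
$\theta\ge0$. It is nonnegative at $x=0$, so $\theta\le1$. This proves (d).
\end{proof}

By (c), $\Lambda$ and $m_\pm$ are also defined for $H=0,1$. These two values serve only in
compactness arguments.

\begin{lemma}\label{saddle}
Let $H\in[0,1]$, $h<2$ and $r=r_h$. Then $m_-<0<m_+$, and $\Lambda(\cdot,r)$ has a unique
minimizer $u_h\in(1/m_-,1/m_+)$, which has the sign of $h-H$. Put
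$w_h=(-\partial_r\Lambda/u)(u_h,r_h)$. The quantities $m_\pm,u_h,\sigma_h,w_h,\cI(h)$ are
continuous in $(H,h)$, and $u_h$ is analytic in $h$. Moreover $\sigma_h>0$, $w_h>0$, and
\begin{equation}\label{der}
\cI'(h)=c_0r_hu_hw_h,\qquad \cI(H)=0,\qquad w_H=1,\qquad
\partial_hu_h|_{h=H}=c_0r_H/\sigma_H^2 .
\end{equation}
\end{lemma}
\begin{proof}
The determinant $\det\sS\sQ=-r(4+4z^2-r)f(\lambda)f(\pi-\lambda)$ is negative for small
$\lambda>0$, so $m_-<0<m_+$. The functions $\mu_\pm$ are jointly continuous. They are also
Lipschitz in $\lambda$. Indeed, away from $0$ they are the eigenvalues of the symmetric
Lipschitz matrix $\sS^{1/2}\sQ\sS^{1/2}$, and at $\lambda=0$ they take the distinct values
$-rf(\pi)$ and $0$. Hence $\int d\lambda/|m_\pm-\mu_\pm|=\infty$. It follows that
\[
\partial_u\Lambda=\frac1\pi\int_0^{\pi/2}\sum_\pm\frac{\mu_\pm}{1-u\mu_\pm}\,d\lambda
\]
increases from $-\infty$ to $\infty$ on $(1/m_-,1/m_+)$, with positive derivative. This gives
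the existence, uniqueness and regularity of $u_h$. Next,
\[
\partial_u\Lambda(0,r)=\frac1\pi\int_0^\pi\{2(1+\cos\lambda)^2-r\}f(\lambda)d\lambda
=\tfrac12E[(X_1+2X_2+X_3)^2]-r=r_H-r,
\]
which determines the sign of $u_h$ and gives $w_H=1$. Finally,
\[
-\frac{\partial_r\Lambda}u=\frac1\pi\int_0^{\pi/2}
\tr\big[\sS^{1/2}(I-u\sS^{1/2}\sQ\sS^{1/2})^{-1}\sS^{1/2}\big]d\lambda>0 .
\]
The other identities follow from $\partial_u\Lambda(u_h,r_h)=0$ and $\partial_hr_h=c_0r_h$.
\end{proof}

The next lemma is a theorem of Jaffard \cite{J}. We include a proof because the constant must
be uniform in $s$.

\begin{lemma}\label{jaf}
Let $2\le s\le4$. Let $A=(A_{ij})_{i,j\in\bbZ}$ be invertible on $\ell^2(\bbZ)$, with
$\|A^{-1}\|\le c$ and $|A_{ij}|\le c\langle i-j\rangle^{-s}$. Then
$|(A^{-1})_{ij}|\le C\langle i-j\rangle^{-s}$, where $C$ depends only on $c$.
\end{lemma}
\begin{proof}
Fix $k$ and $\epsilon\in(0,1)$. Put $b_j=1+\epsilon|j-k|$ and
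$A^{(t)}=(A_{ij}b_i^t/b_j^t)$. If $A^{(t)}x$ is the $k$-th unit vector and
$(x_j/b_j^t)_j\in\ell^2$, then $(x_j/b_j^t)_j$ is the $k$-th column of $A^{-1}$.

First take $t=3/4$. Since $|b_i^t/b_j^t-1|\le(\epsilon|i-j|)^{3/4}$, Schur's test gives
$\|A^{(t)}-A\|\le C\epsilon^{3/4}$. For a small $\epsilon=\epsilon(c)$, $A^{(t)}$ thus has an
inverse of norm at most $2c$. As $\sum_jb_j^{-3/2}<\infty$, the columns of $A^{-1}$ are
bounded in $\ell^1$. So are the rows, by transposition. Hence $A$ is invertible on
$\ell^\infty$, with a bound depending only on $c$.

Now take $t=s$ and a new $\epsilon$. We have
$|b_i^s/b_j^s-1|\le C\{\epsilon|i-j|/b_j+(\epsilon|i-j|/b_j)^s\}$. By the Schwarz
inequality, the absolute row sums of $A^{(s)}-A$ are at most
\[
C\epsilon\sum_j\langle i-j\rangle^{-1}b_j^{-1}+C\epsilon^2\sum_jb_j^{-2}\le C\epsilon^{1/2}.
\]
So for a small $\epsilon=\epsilon(c)$, $A^{(s)}$ has a bounded inverse on $\ell^\infty$, and
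$|(A^{-1})_{jk}|\le Cb_j^{-s}$.
\end{proof}

\subsection{Location of the eigenvalues}
Let $n\ge2$ and $\Sigma_n=(\rho(j-k))_{1\le j,k\le2n-1}$.

\begin{proposition}\label{spec}
If $(H,h)\in\mathcal A$, $0<H<1$ and $r=r_h$, then every eigenvalue of $\Sigma_nQ_n$ lies in
$[m_-,m_+]$.
\end{proposition}
\begin{proof}
We use the following comparison. If $0\le S\le S'$, then $S^{1/2}=S'^{1/2}W$ for a
contraction $W$, so $S^{1/2}Q_nS^{1/2}=W^\top S'^{1/2}Q_nS'^{1/2}W$. Therefore a nonnegative
upper bound, or a nonpositive lower bound, for the eigenvalues of $S'Q_n$ also holds for those
of $SQ_n$.

\smallskip\noindent{\it Step 1: the sine basis.}
On $\bbR^{2n-1}$ let $Z_{jk}=\frac121_{\{|j-k|=1\}}$, and let $\Pi$ be the projection on the
even coordinates. Then $Q_n=4(I+Z)\Pi(I+Z)-rI$. Put $\lambda_k=\pi k/(2n)$. The vectors
$e_k=n^{-1/2}(\sin j\lambda_k)_j$, $1\le k\le2n-1$, are orthonormal, and
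\[
Ze_k=(\cos\lambda_k)e_k,\qquad\Pi e_k=\tfrac12(e_k-e_{2n-k}).
\]
Define
\[
\Sigma_n^\circ(j,k)=\sum_{l\in\bbZ}\{\rho(j-k+4nl)-\rho(j+k+4nl)\}.
\]
This matrix convolves $\rho$ with the odd $4n$-periodic extension of a vector. Hence
$\Sigma_n^\circ e_k=f(\lambda_k)e_k$. For $k<n$, consider the plane with orthonormal basis
$\sqrt2\,\Pi e_k$, $\sqrt2(I-\Pi)e_k$. There $Z$, $\Pi$, $\Sigma_n^\circ$ and $Q_n$ act as
\[
\begin{pmatrix}0&\cos\lambda_k\\\cos\lambda_k&0\end{pmatrix},\qquad
\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\sS(\lambda_k),\qquad\sQ(\lambda_k),
\]
respectively. Also $Ze_n=\Pi e_n=0$. We obtain the orthogonal equivalence
\begin{equation}\label{blocks}
\Sigma_n^\circ Q_n\simeq\big(-rf(\pi/2)\big)\oplus\bigoplus_{k=1}^{n-1}
\sS(\lambda_k)\sQ(\lambda_k).
\end{equation}
The eigenvalues of $\sS\sQ$ at the endpoints are
\begin{equation}\label{ends}
0,\ -rf(\pi)\quad(\lambda=0),\qquad(4-r)f(\pi/2),\ -rf(\pi/2)\quad(\lambda=\pi/2).
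\end{equation}
In particular, all eigenvalues of $\Sigma_n^\circ Q_n$ lie in $[m_-,m_+]$.

\smallskip\noindent{\it Step 2: $H\ge1/2$.}
Insert Lemma \ref{cov} (b) and sum the geometric series. For every $H\in(0,1)$ this gives
\begin{equation}\label{Kn}
K_n:=\Sigma_n-\Sigma_n^\circ
=\int\frac{aa^\top+bb^\top-\xi^{2n}(ab^\top+ba^\top)}{1-\xi^{4n}}\,\nu(d\xi),
\end{equation}
where $a=(\xi^{j-1})_j$ and $b=(\xi^{2n-j-1})_j$. The integrand is nonnegative definite. If
$H\ge1/2$, then $\nu\le0$, so $\Sigma_n\le\Sigma_n^\circ$ and the comparison applies.

\smallskip\noindent{\it Step 3: $H<1/2$.}
Now \eqref{Kn} has the wrong sign, and we use Lemma \ref{cov} (d) instead. Since
$Q_n\ge-rI$ and $\Sigma_n\le f(\pi)I$, the eigenvalues are at least $-rf(\pi)\ge m_-$.

The Toeplitz matrix with symbol $\cos^2\lambda$ is $Z^2$ with $1/4$ added to the first and
last diagonal entries. Both positions are odd. Hence
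\[
\Sigma_n\le f(\pi/2)\,U,\qquad U=(I-Z)(I-\theta Z)+\tfrac\theta4(I-\Pi).
\]
By \eqref{ends}, it suffices to show that the eigenvalues of $UQ_n$ are at most $4-r$ for
$0\le r\le9/4$. The largest eigenvalue of $U^{1/2}Q_nU^{1/2}$ is convex in $r$, so only
$r=0$ and $r=9/4$ need to be checked. On $e_n$ the eigenvalue is $-r(1+\theta/4)\le0$. On
the $k$-th plane, with $z=\cos\lambda_k$ and $y=z^2$, $U$ acts as
\[
\mathsf U=\begin{pmatrix}1+\theta y&-(1+\theta)z\\-(1+\theta)z&1+\theta y+\theta/4
\end{pmatrix}.
\]
We have $\det\sQ=-r(4-r+4y)$ and
\begin{align*}
\tr\mathsf U\sQ&=4-2r-4y-\theta\{(3+2r)y-4y^2+r/4\},\\
0\le\det\mathsf U&=(1-y)(1-\theta^2y)+\tfrac\theta4(1+\theta y)\le1-y+\tfrac\theta4(1+y).
\end{align*}
If $r=0$, the eigenvalues of $\mathsf U\sQ$ are $0$ and $4-4y+\theta(4y^2-3y)\le4$. If
$r=9/4$, then $\det\mathsf U\sQ\le0$, so the smaller eigenvalue is nonpositive. Moreover
\begin{align*}
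\det\big(\tfrac74I-\mathsf U\sQ\big)
&=\tfrac{63}{16}+7y+\theta\big(\tfrac{105}8y-7y^2+\tfrac{63}{64}\big)
-\big(\tfrac{63}{16}+9y\big)\det\mathsf U\\
&\ge\tfrac{31}{16}y+9y^2+\tfrac{\theta y}{64}(633-592y)\ \ge\ 0 .
\end{align*}
So the larger eigenvalue is at most $7/4=4-r$.
\end{proof}

\subsection{Proof of Proposition \ref{cgf}}
Let $\Sigma=(\rho(j-k))_{j,k\in\bbZ}$, and extend $Q_n$ by zeros. The nonzero eigenvalues of
$\Sigma^{1/2}Q_n\Sigma^{1/2}$ are those of $\Sigma_nQ_n$. By Lemma \ref{saddle} and
compactness, there is $\delta>0$ such that $1-u\mu\ge2\delta$ whenever $(H,h)\in\cK$,
$r=r_h$, $u\in[0,u_h]$ and $\mu\in[m_-,m_+]$. The norms of $\Sigma$, $Q_n$, $\sS$, $\sQ$ are
bounded. By Proposition \ref{spec} we can thus choose $\eta$ so that, on $\Omega_h$, the
Hermitian parts satisfy
\begin{equation}\label{acc}
\operatorname{Re}(I-u\Sigma^{1/2}Q_n\Sigma^{1/2})\ge\delta I,\qquad
\operatorname{Re}(I-u\sS^{1/2}\sQ\sS^{1/2})\ge\delta I .
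\end{equation}
We also require $2\eta<r_h<8-2\eta$ on $\cK$. With principal logarithms, $\Lambda$ and
$L_n=-\frac12\tr\log(I-u\Sigma^{1/2}Q_n\Sigma^{1/2})$ are then holomorphic on $\Omega_h$, and
$|\Lambda|\le C$, $|L_n|\le Cn$. The identity $(I-AB)^{-1}=I+A(I-BA)^{-1}B$ shows that
$(I-u\Sigma Q_n)^{-1}$ and $(I-u\sS\sQ)^{-1}$ are uniformly bounded. By Lemmas \ref{cov} (a)
and \ref{jaf}, the matrix $R_n=(I-u\Sigma Q_n)^{-1}\Sigma$ satisfies
\begin{equation}\label{R}
|R_n(j,k)|\le C\langle j-k\rangle^{-s}.
\end{equation}

\subsubsection{Second differences}
Let $D_n=\det(I-u\Sigma Q_n)=e^{-2L_n}$, $Q'=Q^{(-1)}+Q^{(0)}$ and
$Q''=Q^{(2n)}+Q^{(2n+1)}$. Up to translation, both $Q_n+Q'$ and $Q_n+Q''$ equal $Q_{n+1}$,
and $Q_n+Q'+Q''$ equals $Q_{n+2}$. Therefore
\[
\frac{D_{n+1}}{D_n}=\det(I-uR_nQ')=\det(I-uR_nQ''),\qquad
\frac{D_{n+2}}{D_n}=\det\big(I-uR_n(Q'+Q'')\big).
\]
The last determinant reduces to one of size $6$, indexed by $\{-1,0,1\}$ and
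$\{2n-1,2n,2n+1\}$. By \eqref{R}, its entries are bounded and its off-diagonal blocks are
$O(n^{-s})$. A permutation that uses one of these blocks also uses the other. So
$D_{n+2}/D_n=(D_{n+1}/D_n)^2+O(n^{-2s})$. Since $D_n/D_{n+1}=\det(I+uR_{n+1}Q'')$ is bounded,
the function
\[
\Delta_n=L_{n+2}-2L_{n+1}+L_n
\]
satisfies $e^{-2\Delta_n}=1+O(n^{-2s})$. It vanishes at $u=0$ and $\Omega_h$ is connected, so
$\Delta_n=O(n^{-2s})$ for $n\ge n_0$. Also $\partial_u\Delta_n=0$ at $u=0$, because
$\tr\Sigma Q_n$ is affine in $n$. The maximum principle gives
$|\Delta_n|\le C|u|^2n^{-2s}$.

Put $\varepsilon_n=\sum_{m\ge n}(m-n+1)\Delta_m$. Its second difference is $\Delta_n$, and
$|\varepsilon_n|\le C|u|^2n^{2-2s}=C|u|^2n^{4H-6}$. Thus
\begin{equation}\label{aff}
L_n=n\Lambda_1+\Lambda_0+\varepsilon_n\qquad(n\ge n_0)
\end{equation}
with holomorphic $\Lambda_0,\Lambda_1$. They are uniformly bounded, as we see by taking
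$n=n_0$ and $n_0+1$. Set $\zeta_n=n^{6-4H}\varepsilon_n/u^2$. In the rest of the proof $H$ is
fixed.

\subsubsection{The limit of $\zeta_n$}
Fix $r$. By inclusion and exclusion, $\Delta_n=\sum_{p\ge2}u^pW_{p,n}/(2p)$ near $u=0$, where
\[
W_{p,n}=\sum\tr\big(\Sigma Q^{(k_1)}\cdots\Sigma Q^{(k_p)}\big).
\]
The sum is over $k\in\bbZ^p$ with $\min_ik_i\in\{-1,0\}$ and $\max_ik_i\in\{2n,2n+1\}$. Each
term is at most $C_p\prod_i\langle k_i-k_{i+1}\rangle^{-s}$ in modulus, where $k_{p+1}=k_1$.

Split the cycle $k$ into two paths, at a minimal and at a maximal entry. Each path has a step
of length at least $2n/p$. Bound the factors of these two steps by $C_pn^{-s}$, and sum freely
over the other steps. This shows that the cycles with a third step longer than $N$ contribute
at most $C_pn^{-2s}N^{1-s}$.

For large $n$, each remaining cycle consists of a string of $a$ entries near $0$ and a string
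of $p-a$ entries near $2n$, with $1\le a<p$ and with all steps inside the strings at most
$N$. The first string can start at any of the $p$ positions. The entries of $\Sigma$ that
join the two strings equal $(2n)^{-s}(\kappa_H+o(1))$. Letting $n\to\infty$ and then
$N\to\infty$, we get
\[
(2n)^{2s}W_{p,n}\to\kappa_H^2\,p\sum_{a=1}^{p-1}\alpha_a\alpha_{p-a},\qquad
\alpha_a=\sum\mathbf 1^\top Q^{(k_1)}\Sigma Q^{(k_2)}\cdots\Sigma Q^{(k_a)}\mathbf 1 .
\]
Here $\mathbf 1$ is the constant sequence, and the absolutely convergent sum runs over
$\bbZ^a$ modulo translation by $(2,\dots,2)$. Indeed, the condition on the minimum, or on the
maximum, selects one representative of each class.

Choose instead the representatives with $k_1\in\{0,1\}$. Then $\alpha_1=2(8-r)$. We have
$\sum_{k\in\bbZ}Q^{(k)}\mathbf 1=(8-r)\mathbf 1$ and $\Sigma\mathbf 1=f(0)\mathbf 1=0$, so
summation over $k_a$ gives $\alpha_a=0$ for $a\ge2$. The functions $(2n)^{2s}\Delta_n$ are
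uniformly bounded, and their Taylor coefficients in $u$ converge. By Vitali's theorem,
\[
(2n)^{2s}\Delta_n\to2\kappa_H^2(8-r)^2u^2
\]
locally uniformly on $\Omega_h$. Since
$\sum_{m\ge n}(m-n+1)m^{-2s}\sim n^{2-2s}/\{(2s-1)(2s-2)\}$, we obtain
$\zeta_n\to\beta_H(8-r)^2$.

\subsubsection{The two leading terms}
It remains to prove that $\Lambda_1=\Lambda$ and $\Lambda_0=\log\Psi$ at a real point of
$\Omega_h$. We separate the two corners of $K_n$, as Widom \cite{W} does for block Toeplitz
matrices. With $G_n=uQ_n(I-u\Sigma_n^\circ Q_n)^{-1}$,
\[
D_n=\det(I-u\Sigma_n^\circ Q_n)\,\det(I-K_nG_n).
\]
The function $f$ is $C^1$, because $s>2$. So \eqref{blocks}, \eqref{ends} and the trapezoidal
rule give
\begin{equation}\label{trap}
\log\det(I-u\Sigma_n^\circ Q_n)=-2n\Lambda
-\frac12\log\frac{(1+urf(\pi))(1-u(4-r)f(\pi/2))}{1+urf(\pi/2)}+o(1).
\end{equation}

Regard $K_n$, $\Sigma_n^\circ$, $Q_n$ and $G_n$ as operators on $\ell^2(\bbN)$, extended by
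zeros. Let $J_n$ be the reflection $j\mapsto2n-j$ of the first $2n-1$ coordinates, also
extended by zeros. It commutes with $G_n$ and tends weakly to $0$. By Lemma \ref{cov},
$\pm K\ge0$ and $\int(1-\xi^2)^{-1}|\nu|(d\xi)=\sum_{j\ge1}|\rho(2j)|<\infty$. So
$K=\pm A^2$ with a Hilbert--Schmidt operator $A\ge0$. The integrand in \eqref{Kn} differs
from $aa^\top+bb^\top$ by at most $4\xi^{2n}/(1-\xi^2)$ in trace norm. By dominated
convergence,
\[
K_n-K-J_nKJ_n\to0\quad\text{in trace norm}.
\]
In particular $\Sigma_n^\circ\to\Sigma^\circ$ strongly. The operators
$I-u\Sigma_n^\circ Q_n$ and their adjoints converge strongly, and their inverses are uniformly
bounded by \eqref{blocks}. Hence $I-u\Sigma^\circ Q_\infty$ is invertible, $G_n\to G$
strongly, and $J_nG_n\to0$ weakly. It follows that $AG_nA\to AGA$ and $AJ_nG_nA\to0$ in trace
norm, and
\[
\det(I-K_nG_n)=\det\bigg(I\mp\begin{pmatrix}AG_nA&AJ_nG_nA\\AJ_nG_nA&AG_nA\end{pmatrix}
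\bigg)+o(1)\ \to\ \det(I-KG)^2 .
\]
This limit is not zero. Indeed, the reciprocal of the left-hand side is
$\det(I+uK_nQ_n(I-u\Sigma_nQ_n)^{-1})$. It is bounded, because $K_n$ is bounded in trace norm
and $(I-u\Sigma_nQ_n)^{-1}$ is a block of $(I-u\Sigma Q_n)^{-1}$. Together with \eqref{trap},
this gives $L_n=n\Lambda+\log\Psi+o(1)$. Comparison with \eqref{aff} ends the proof.\qed

\subsection{Proof of Theorem \ref{local}}
We have $a_0(h)=c_0r_hw_h\Psi(u_h,r_h)/(\sqrt{2\pi}\sigma_h)$. This is bounded below by a
positive constant, by Lemma \ref{saddle} and \eqref{Ln}.

Let $(u,r)\in\Omega_h$ be real, and let $\mu_1,\dots,\mu_{2n-1}$ be the eigenvalues of
$\Sigma_nQ_n$. They are bounded, and by \eqref{Ln}
\[
\sum_j\mu_j^2=2\partial_u^2L_n(0,r)=2n\,\partial_u^2\Lambda(0,r)+O(1)\ge cn .
\]
So a fixed proportion of them is bounded away from zero. For $t\in\bbR$ we obtain
\begin{equation}\label{vert}
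\big|e^{L_n(u+it,r)-L_n(u,r)}\big|
=\prod_j\Big(1+\frac{t^2\mu_j^2}{(1-u\mu_j)^2}\Big)^{-1/4}\le(1+ct^2)^{-cn}.
\end{equation}
For real $r$, \eqref{acc} holds on the whole vertical line through $u$. On that line,
$-\partial_rL_n/u=\frac12\sum_{j=1}^{2n-1}R_n(j,j)$ is therefore $O(n)$. This function has no
pole at $u=0$.

The inversion formula for the Laplace transform reads
\[
P[V_n>rV_{2n}]=\frac1{2\pi i}\int_{\operatorname{Re}u=\eta/2}e^{L_n(u,r)}\frac{du}u
\qquad(|r-r_h|<\eta).
\]
By \eqref{vert} we may differentiate in $r$ under the integral, and then move the line to
$\operatorname{Re}u=u_h$. Hence $\wt H_n$ has a continuous density near $h$, and
\begin{equation}\label{inv}
p_n(h)=\frac{c_0r_hn}{2\pi}\int_\bbR e^{n\Lambda(u_h+it,r_h)}g_n(u_h+it)\,dt .
\end{equation}
This is a form of Geary's formula \cite{Ge} for the density of a ratio. From \eqref{Ln},
\begin{equation}\label{gn}
g_n=\big(g^{(0)}+n^{-1}g^{(1)}-n^{4H-7}u\Psi\,\partial_r\zeta_n\big)
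\exp(n^{4H-6}u^2\zeta_n).
\end{equation}
Cauchy's estimate in $r$ and the maximum principle in $u$ show that $g^{(0)}$, $g^{(1)}$,
$\partial_r\zeta_n$ and $g_n$ are uniformly bounded on the disc $|u-u_h|<\eta$. Each $\cL_j$
is uniformly bounded for the supremum norm on this disc.

\smallskip\noindent(i):
Choose $t_0\in(0,\eta/2)$, depending only on $\cK$, so that
$|\Theta(u_h+it)|\le C|t|^3\le\sigma_h^2t^2/4$ for $|t|\le t_0$. By \eqref{vert} and
\eqref{Ln}, the range $|t|>t_0$ contributes $O(e^{-n\cI(h)-cn})$ to \eqref{inv}. For
$|t|\le t_0$ the integrand is $e^{-n\cI(h)}e^{-n\sigma_h^2t^2/2}e^{n\Theta}g_n$. Replace
$e^{n\Theta}$ by $\sum_{l<2k}(n\Theta)^l/l!$. Then replace each $\Theta^lg_n$ by its Taylor
polynomial of degree $2(k+l)-1$ at $u_h$. The resulting error in the integral is at most
\[
Ce^{-n\cI(h)}\int_\bbR\Big\{(n|t|^3)^{2k}+\sum_{l<2k}n^l|t|^{2(k+l)}\Big\}
e^{-n\sigma_h^2t^2/4}dt=O\big(e^{-n\cI(h)}n^{-k-1/2}\big).
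\]
We integrate the polynomials over $\bbR$, at an exponentially small cost. The term of degree
$2m$ of $\Theta^lg_n$ contributes
\[
\sqrt n\,e^{-n\cI(h)}\frac{c_0r_h}{\sqrt{2\pi}\sigma_h}\,\frac{n^{l-m}}{l!\,m!}
\Big(\frac{-\partial_u^2}{2\sigma_h^2}\Big)^m(\Theta^lg_n)(u_h)
\]
to $p_n(h)$, and this vanishes unless $2m\ge3l$. Setting $j=m-l$ gives \eqref{allk}.

\smallskip\noindent(ii):
By \eqref{gn},
\[
g_n=g^{(0)}+n^{-1}g^{(1)}+n^{4H-6}\big(u^2\zeta_ng^{(0)}+n^{-1}u\chi_n\big),
\]
with $\chi_n$ holomorphic and uniformly bounded on the disc. Insert this in \eqref{allk} with
$k=7$. The first two terms give $\sum_{j\le6}a_jn^{-j}+O(n^{-7})$. For the third, note that
$u^2=(u-u_h)^2+O(|u_h|)$ on the disc, and that
$\cL_1\big((u-u_h)^2g\big)=-\sigma_h^{-2}\cL_0g$ for every $g$. We obtain
\[
\mathcal R_n(h)=a_0(h)\zeta_n(u_h,r_h)\Big(u_h^2-\frac1{n\sigma_h^2}\Big)
+O\big(|u_h|n^{-1}+n^{-2}+n^{-1-4H}\big).
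\]
Here $|u_h|n^{-1}\le n^{-1/2}(u_h^2+n^{-1})$. Proposition \ref{cgf} now gives both assertions.
The convergence of $\zeta_n(u_h,r_h)$ is uniform in $h$ by compactness, since
$h\mapsto(u_h,r_h)$ is continuous.\qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{tail}}
Since $u_h$ has the sign of $h-H$, Markov's inequality and \eqref{Ln} give
\begin{equation}\label{cher}
P[\wt H_n\ge h]\le Ce^{-n\cI(h)}\quad(h\ge H),\qquad
P[\wt H_n\le h]\le Ce^{-n\cI(h)}\quad(h\le H).
\end{equation}
Take $\cK=[0,1]\times[-1,h_*]$, so that all constants are absolute. We have
\[
E[F(\wh H_n)]=\int_{-1}^{h_*}F(0\vee h\wedge1)p_n(h)dh
+F(1)P[\wt H_n>h_*]+F(0)P[\wt H_n<-1].
\]
Let $h'=(1+h_*)/2$. By \eqref{der}, $\cI$ is strictly increasing on $[1,h_*]$ for every
$H\in[0,1]$. By continuity, $\cI(h_*)-\cI(h')\ge c>0$ uniformly in $H$. Theorem \ref{local}
gives $\int_1^{h'}p_n\ge ce^{-n\cI(h')}$. So \eqref{cher} yields
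\[
F(1)P[\wt H_n>h_*]\le Ce^{-cn}\int_1^{h'}F(1)p_n(h)dh .
\]
The term with $F(0)$ is treated in the same way, using the interval $[-1/2,0]$. Thus the last
two terms are at most $Ce^{-cn}$ times the first. By Theorem \ref{local} (ii),
$p_n/\bar p_n=1+O(n^{4H-6})$ on $\cK$. This proves the first assertion of Theorem \ref{main}.
The second follows in the same way from \eqref{allk}, since $\cL_0g_n=a_0+O(n^{-1})$.

For the corollary, take $F=1_{[h,1]}$. As $\cI'>0$ on $[h,h_*]$, integration by parts gives
\[
\int_h^{h_*}\bar p_n=\frac{a_0(h)}{\sqrt n\,\cI'(h)}e^{-n\cI(h)}\big(1+O(n^{-1})\big).
\]
By \eqref{der}, $a_0(h)/\cI'(h)=\Psi(u_h,r_h)/(\sqrt{2\pi}\sigma_hu_h)$. For the lower tail,
take $F=1_{[0,h]}$ and integrate over $[-1,h]$.\qed

\subsection{Proof of Theorem \ref{edge}}
The functions $\cI$ and $a_j$ are analytic near $H$. By \eqref{der},
$\cI(H)=\cI'(H)=0$, $\cI''(H)=1/v_H$ and $a_0(H)=(2\pi v_H)^{-1/2}$. Define $q_j$ by the
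Taylor expansion in $\epsilon$
\begin{equation}\label{qj}
\exp\Big\{\frac{z^2}{2v_H}-\frac{\cI(H+\epsilon z)}{\epsilon^2}\Big\}
\sum_{j=0}^6\epsilon^{2j}\frac{a_j(H+\epsilon z)}{a_0(H)}=1+\sum_{j\ge1}\epsilon^jq_j(z).
\end{equation}
Then $q_j$ is a polynomial of degree at most $3j$. Its parity follows from the invariance
under $(\epsilon,z)\mapsto(-\epsilon,-z)$. The left-hand side is holomorphic and bounded for
$|\epsilon|\le c\langle z\rangle^{-3}$. Hence, for $\epsilon=n^{-1/2}$ and $|z|\le\log n$, the
terms with $j\ge14$ add up to $O(n^{-7}\langle z\rangle^{42})$.

Let $h=H+z/\sqrt n$. Uniformly for $|z|\le\log n$, \eqref{der} gives
\[
a_0(h)e^{-n\cI(h)}=\phi(z;0,v_H)(1+o(1)),\qquad
nu_h^2=\frac{z^2}{v_H\sigma_H^2}(1+o(1)).
\]
By Theorem \ref{local} (ii), on the same range,
\[
\big|n^{-1/2}p_n(H+z/\sqrt n)-p_n^E(z)\big|\le o(n^{4H-7})\,\langle z\rangle^{42}
\phi(z;0,v_H).
\]
For large $n$ the truncation at $0$ and $1$ has no effect on this range. It remains to
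discard its complement. By \eqref{cher},
$P[\sqrt n|\wh H_n-H|>\log n]\le Ce^{-c\log^2n}$, while
$|F(\sqrt n(\wh H_n-H))|\le M(1+n^{\gamma/2})$. The integral of $(1+|z|^\gamma)|p_n^E(z)|$
over $|z|>\log n$ is also smaller than every power of $n^{-1}$.\qed

\section{The Brownian case}\label{bm}
For $H=1/2$ we have $f(\lambda)=1-\cos\lambda$, $K=0$ and $\beta_H=0$. The Fredholm
determinant in \eqref{Psi} equals $1$, and all the coefficients $a_j$ and $q_j$ are generated
by
\begin{align*}
\Lambda(u,r)&=-\frac1\pi\int_0^{\pi/2}\log\big\{1-2u(2\sin^2\lambda-r)
-u^2r(8-r-4\sin^2\lambda)\sin^2\lambda\big\}d\lambda,\\
\Psi(u,r)&=\bigg(\frac{(1+2ur)(1-u(4-r))}{1+ur}\bigg)^{1/4}.
\end{align*}
For instance, $\sigma_{1/2}^2=\partial_u^2\Lambda(0,1)=3$ and $v_{1/2}=3/(2\log2)^2$. This
agrees with the formula $c_0^2v_H=\frac32\Sigma_{11}-2\Sigma_{12}$ of \cite{MYY}, whose
constants take the values $\Sigma_{11}=3$ and $\Sigma_{12}=3/4$ at $H=1/2$.

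\begin{thebibliography}{99}\small
\bibitem{BR} Bahadur, R.R., Ranga Rao, R.: On deviations of the sample mean. Ann. Math.
Statist. 31, 1015--1027 (1960)
\bibitem{BCIJ} Benassi, A., Cohen, S., Istas, J., Jaffard, S.: Identification of filtered
white noises. Stochastic Process. Appl. 75, 31--49 (1998)
\bibitem{BBB} Bercu, B., Bony, J.-F., Bruneau, V.: Spectrum of the product of Toeplitz
matrices with application in probability. arXiv:0712.1302
\bibitem{BGL} Bercu, B., Gamboa, F., Lavielle, M.: Sharp large deviations for Gaussian
quadratic forms with applications. ESAIM Probab. Stat. 4, 1--24 (2000)
\bibitem{BNP} Breton, J.-C., Nourdin, I., Peccati, G.: Exact confidence intervals for the
Hurst parameter of a fractional Brownian motion. Electron. J. Stat. 3, 416--425 (2009)
\bibitem{BP} Butler, R.W., Paolella, M.S.: Uniform saddlepoint approximations for ratios of
quadratic forms. Bernoulli 14, 140--154 (2008)
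\bibitem{D} Daniels, H.E.: Saddlepoint approximations in statistics. Ann. Math. Statist. 25,
631--650 (1954)
\bibitem{Ge} Geary, R.C.: Extension of a theorem by Harald Cram\'er on the frequency
distribution of the quotient of two variables. J. Roy. Statist. Soc. 107, 56--57 (1944)
\bibitem{Ho} H\"ormander, L.: The Analysis of Linear Partial Differential Operators I.
Springer (1983)
\bibitem{IL} Istas, J., Lang, G.: Quadratic variations and estimation of the local H\"older
index of a Gaussian process. Ann. Inst. H. Poincar\'e Probab. Statist. 33, 407--436 (1997)
\bibitem{J} Jaffard, S.: Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur
diagonale et quelques applications. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 7, 461--476
(1990)
\bibitem{K} Karlovich, A.Yu.: Higher order asymptotic formulas for Toeplitz matrices with
symbols in generalized H\"older spaces. arXiv:0705.0432
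\bibitem{L} Lieberman, O.: Saddlepoint approximation for the distribution of a ratio of
quadratic forms in normal variables. J. Amer. Statist. Assoc. 89, 924--928 (1994)
\bibitem{Ma} Mansanarez, P.: Edgeworth expansion on sums of Wiener chaos. arXiv:2611.19528
\bibitem{MPS} Mansanarez, P., Poly, G., Swan, Y.: Edgeworth expansion on Wiener chaos.
arXiv:2510.14002
\bibitem{MYY} Mishura, Y., Yamagishi, H., Yoshida, N.: Asymptotic expansion of an estimator
for the Hurst coefficient. arXiv:2209.02919
\bibitem{TY} Tudor, C.A., Yoshida, N.: High order asymptotic expansion for Wiener
functionals. arXiv:1909.09019
\bibitem{W} Widom, H.: Asymptotic behavior of block Toeplitz matrices and determinants II.
Adv. Math. 21, 1--29 (1976)
\bibitem{Y} Yamagishi, H.: Asymptotic expansion of a Hurst index estimator for a stochastic
differential equation driven by fBm. arXiv:2407.02254
\end{thebibliography}
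\end{document}
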